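\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\EB}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\SM}{\mathcal{S}}
\newcommand{\AM}{\mathcal{A}}
\newcommand{\ZM}{\mathcal{Z}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bphi}{\bs{\phi}}
\newcommand{\bpsi}{\bs{\psi}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\bSig}{\bs{\Sigma}}
\newcommand{\bDel}{\bs{\Delta}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bB}{\bs{B}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bK}{\bs{K}}
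\newcommand{\bT}{\bs{T}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bw}{\bs{w}}
\newcommand{\pe}{{\pi^e}}
\newcommand{\phr}{\bphi_{\rho}}
\newcommand{\phh}{\bphi_{\widehat{\rho}}}
\newcommand{\us}{\underline{\sigma}}

\title{Two-stage Estimation of Confounded Linear MDPs:\\ A Short Proof via Successor Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the rewards of a linear Markov decision process (MDP) are confounded, a discrete instrumental variable can still identify the value of a target policy. Lu, Yang, Zhang and Zhang (2022) gave a two-stage estimator for this problem and two main theorems about it: an $n^{-1/2}$ error bound and an asymptotically linear expansion. We derive both from an exact formula for the error and one concentration lemma, whose only outside input is McDiarmid's inequality. The argument removes a factor $\sqrt d$ from the bound, where $d$ is the feature dimension, and drops one normalization assumption. It also closes a gap in the original proof concerning the number of values of the instrument.
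\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the value of a policy given data that were collected in some other way. If an unrecorded variable is tied to both the logged actions and the rewards, then regressing rewards on features gives the wrong answer. \citet{lu2022} address this in linear MDPs with an instrumental variable (IV) that takes $Z$ values. Their estimator first averages the features over the samples that share an instrument value, and then regresses on these averages. Their Theorem~4.1 bounds its error at rate $n^{-1/2}$, with $Z$ confined to logarithms and higher-order terms. Their Theorem~4.2 shows that it is asymptotically linear.

The two theorems are proved there by separate arguments. The first uses an evaluation-error lemma, the Hoeffding, Bernstein and matrix Bernstein inequalities, a covariance lemma, and perturbation bounds for the fitted reward and the fitted transition matrix. The second uses a three-term expansion of a matrix inverse, a lemma on Donsker classes, and two applications of the delta method. We ask \textbf{(a)} whether the error has an exact form that makes this machinery unnecessary, and whether that form yields \textbf{(b)} the error bound and \textbf{(c)} the expansion at full strength.

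\subsection{Contribution}

All three questions have positive answers.

\vspace{2mm}\noindent
\textbf{(a) An exact error formula.}
Written in successor features, the estimator is an IV regression of the reward on a bounded regressor. Its error is the ratio of two averages of the same type (Proposition~\ref{prop:error}), and Lemma~\ref{lem:main} controls every average of that type.

\vspace{2mm}\noindent
\textbf{(b) Non-asymptotic analysis.}
Applying the lemma to the numerator and the denominator gives the bound of \citet{lu2022}, with explicit constants and without the factor $\sqrt d$ (Theorem~\ref{thm:nonasymptotic}). The original proof relies on a bound for the first-stage error that fails for large $Z$ (Remark~\ref{rem:gap}). No such bound is needed here.

\vspace{2mm}\noindent
\textbf{(c) Asymptotic analysis.}
The same inequalities give the asymptotically linear expansion, with remainder $O_P(n^{-1/2})$ in place of $o_P(1)$ and with the influence function in closed form (Theorem~\ref{thm:asymptotic}).

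\subsection{Related Work}

\paragraph{Off-policy evaluation in MDPs.}
Viewing least-squares temporal difference learning as IV regression is due to \citet{bradtke1996}; see also \citet{chen2021}. Finite-sample analyses of the off-policy version include \citet{perdomo2022} and \citet{amortila2026}. The latter takes the IV view and obtains a leading term with no explicit dimension factor. It is the closest analysis to ours without confounding, where the instrument is the known feature and there is no first stage to estimate. Successor features come from \citet{dayan1993} and \citet{barreto2017}, and the linear dynamics of features from \citet{parr2008}. Expected discounted features also govern the bounds of \citet{duan2020}.

\paragraph{Causal reinforcement learning.}
The model, the estimator and the two theorems are those of \citet{lu2022}. We know of no other proof of their finite-sample theorem, and we use none of their lemmas. \citet{xu2022} develop a different, doubly robust IV estimator for confounded OPE.

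\paragraph{Instrumental variables and semiparametric estimation.}
Identity \eqref{eq:projection} below is the usual projection identity of two-stage least squares, which for indicator instruments is regression on group means \citep{angrist1991}. Once the estimator is recognized as such, its asymptotic normality is also a case of textbook theory \citep[Chapter~5]{wooldridge2010}. \citet{xia2024} prove finite-sample bounds for IV regression when the products of instrument and noise are independent and centered. Both properties can fail for a fitted instrument. The term of order $Z/n$ in Lemma~\ref{lem:main} corresponds to the familiar own-observation bias, and splitting a plug-in average into a linear part and a product of errors is a standard semiparametric device; see \citet{newey2018}. What we add is the combination of these known ideas into one short finite-sample argument.

\section{Preliminaries}

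We recall the setting of \citet{lu2022}.

\subsection{Notation}

The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. Thus $\|\bs{M}\bs{x}\|\le\|\bs{M}\|\|\bs{x}\|$ and $\|\bs{x}\bs{y}^\top\|=\|\bs{x}\|\|\bs{y}\|$. For positive definite $\bs{M}$, put $\|\bs{x}\|_{\bs{M}}^2=\bs{x}^\top\bs{M}\bs{x}$.

\subsection{Confounded Markov Decision Processes}

The MDP has finite state and action spaces $\SM$ and $\AM$, transition kernel $P$, reward function $R$, and discount factor $\gamma\in[0,1)$.

\begin{asmp}[Linear structure]\label{asmp:linear}
For a known $\bphi:\SM\times\AM\to\RB^d$ and unknown $\bs{\nu}:\SM\to\RB^d$ and $\bw\in\RB^d$,
\[
P(s'|s,a)=\bphi(s,a)^\top\bs{\nu}(s'),\qquad R(s,a)=\bphi(s,a)^\top\bw,\qquad \|\bphi(s,a)\|\le1,\qquad\|\bw\|\le1 .
\]
\end{asmp}

\citet{lu2022} also require $\sum_s\bs{\nu}(s)\bphi(s,a)^\top$ to have operator norm at most $1$ for every $a$. We omit this condition.

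\subsection{Data Generation and Policy Evaluation}

The data are $n$ i.i.d.\ tuples $X_i=(s_i,a_i,z_i,r_i,s_i')$, drawn in the order
\[
z_i\sim p,\quad (s_i,a_i)\sim\rho(\cdot,\cdot|z_i),\quad \epsilon_i\sim P_{\mathcal E}(\cdot|s_i,a_i),\quad r_i=R(s_i,a_i)+\epsilon_i,\quad s_i'\sim P(\cdot|s_i,a_i).
\]
The confounder $\epsilon_i\in[-1,1]$ is hidden, and its mean may depend on $(s_i,a_i)$. The instrument $z_i$ lies in a finite set $\ZM$ of size $Z$. We discard values that never occur, so that $p(z)>0$ for all $z$. Write $\bphi_i=\bphi(s_i,a_i)$.

Under the target policy $\pe$ the reward noise is centered. The quantity to be estimated and the discounted visitation measure are therefore
\begin{align*}
V_\pe(s_0)&=\EB_\pe\Big[\sum_{t\ge1}\gamma^{t-1}R(s^{(t)},a^{(t)})\,\Big|\,s^{(1)}=s_0\Big],\\
d_{\pe,s_0}(s,a)&=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\PB_\pe\big(s^{(t)}=s,\,a^{(t)}=a\,\big|\,s^{(1)}=s_0\big).
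\end{align*}
Put $\bphi_\pe(s)=\sum_a\pe(a|s)\bphi(s,a)$.

\subsection{Instrumental Variables}

For any array $q\in\RB^{\SM\times\AM\times\ZM}$ let $\bphi_q(z)=\sum_{s,a}q(s,a|z)\bphi(s,a)$. In particular $\phr(z_i)=\EB[\bphi_i|z_i]$. The sampling scheme already makes $z_i$ and $\epsilon_i$ independent given $(s_i,a_i)$. Two conditions remain.

\begin{asmp}[Instrumental variables]\label{asmp:iv}
$\EB[\epsilon_i|z_i]=0$.
\end{asmp}

\begin{asmp}[Coverage]\label{asmp:coverage}
The matrix $\bSig=\EB[\phr(z_i)\phr(z_i)^\top]$ has smallest eigenvalue $\us>0$.
\end{asmp}

Assumptions~\ref{asmp:linear}--\ref{asmp:coverage} are in force throughout.

\section{Warm-up: Confounded Multi-armed Bandits}\label{sec:bandit}

The case $\gamma=0$ shows which random quantities have to be controlled. The definitions in this section, identity \eqref{eq:projection} and Lemma~\ref{lem:main} do not involve $\gamma$, and we use them unchanged for MDPs.

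\subsection{The Two-stage Estimator}

Call $\{i:z_i=z\}$ the \emph{cell} of $z$, and let $N_z$ be its size. Stage one takes $\widehat\rho(\cdot,\cdot|z)$ to be the empirical distribution of $(s_i,a_i)$ in this cell, or zero if the cell is empty. So $\phh(z)$ is the cell average of the $\bphi_i$. Stage two computes
\[
\widehat\bw=\widehat\bSig^{-1}\widehat{\bs\tau},\qquad
\widehat\bSig=\frac1n\sum_{i=1}^n\phh(z_i)\phh(z_i)^\top,\qquad
\widehat{\bs\tau}=\frac1n\sum_{i=1}^n\phh(z_i)r_i .
\]
For scalars or vectors $\bxi_1,\dots,\bxi_n$, define the \emph{two-stage average}
\[
\bT[\bxi]=\frac1n\sum_{i=1}^n\phh(z_i)\,\bxi_i^\top .
\]
The differences $\bphi_i-\phh(z_i)$ sum to zero over each cell, so
\begin{equation}\label{eq:projection}
\widehat\bSig=\frac1n\sum_{i=1}^n\phh(z_i)\bphi_i^\top=\bT[\bphi].
\end{equation}
Since $\widehat{\bs\tau}=\bT[\bphi]\bw+\bT[\epsilon]$, the error is exactly $\widehat\bw-\bw=\bT[\bphi]^{-1}\bT[\epsilon]$.

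\subsection{Theoretical Properties of Two-stage Averages}

For $\delta\in(0,1)$, set
\begin{equation}\label{eq:eta}
\lambda=1+\sqrt{2\log(6Z/\delta)},\qquad \eta=\frac{3\lambda}{\sqrt n}+\frac{Z\lambda^2}{n}.
\end{equation}

\begin{lem}[Concentration of Two-stage Averages]\label{lem:main}
Let $\bxi_i=\bxi(X_i)$ for a fixed scalar- or vector-valued function $\bxi$, with $\|\bxi_i\|\le b$ almost surely. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:first}
\big\|\bT[\bxi]-\EB[\phr(z_1)\bxi_1^\top]\big\|\le b\eta .
\end{equation}
If $\EB[\bxi_i|z_i]=\bs0$, then on the same event
\begin{equation}\label{eq:second}
\Big\|\bT[\bxi]-\frac1n\sum_{i=1}^n\phr(z_i)\bxi_i^\top\Big\|\le\frac{bZ\lambda^2}{n}.
\end{equation}
\end{lem}

The proof is in Appendix~\ref{app:bandit}. The point is that $\bT[\bxi]$ is an i.i.d.\ average plus one term for each cell. That term is $N_z/n$ times a product of two errors of order $N_z^{-1/2}$, so the cell size cancels and rare cells need no special treatment.

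\section{Confounded Markov Decision Processes}\label{sec:mdp}

We now put the MDP in the same form as the bandit. Define the successor features
\[
\bpsi(s,a)=\EB_\pe\Big[\sum_{t\ge1}\gamma^{t-1}\bphi(s^{(t)},a^{(t)})\,\Big|\,s^{(1)}=s,\ a^{(1)}=a\Big],\qquad
\bpsi_\pe(s)=\sum_a\pe(a|s)\bpsi(s,a).
\]
They serve only in the analysis. Directly from the definitions,
\begin{equation}\label{eq:psi}
V_\pe(s_0)=\bpsi_\pe(s_0)^\top\bw,\qquad \bpsi_\pe(s_0)=\frac{\EB_{(s,a)\sim d_{\pe,s_0}}[\bphi(s,a)]}{1-\gamma}.
\end{equation}
The roles of $\bphi_i$ and $\epsilon_i$ pass to
\[
\bv_i=\bpsi(s_i,a_i)-\gamma\bpsi_\pe(s_i'),\qquad u_i=r_i-\bv_i^\top\bw .
\]
Let $\bA=\sum_s\bs\nu(s)\bphi_\pe(s)^\top$ and $H=2/(1-\gamma)$.

\begin{prop}[Identification via Successor Features]\label{prop:identification}
\leavevmode
\begin{enumerate}
\item[(i)] The inverse $\bK=(\bI-\gamma\bA)^{-1}$ exists and $\bpsi(s,a)^\top=\bphi(s,a)^\top\bK$. Hence $V_\pe(s)=\bphi_\pe(s)^\top\bth$ with $\bth=\bK\bw$.
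\item[(ii)] We have $\EB[\bv_i|z_i]=\phr(z_i)$, $\EB[u_i|z_i]=0$, $\|\bv_i\|\le H$ and $|u_i|\le H$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:identification}. Note that $\EB[r_i|z_i]=\phr(z_i)^\top\bw$ and $\EB[\bphi_\pe(s_i')^\top|z_i]=\phr(z_i)^\top\bA$. Therefore $\bw=\bSig^{-1}\EB[\phr(z_i)r_i]$ and $\bA=\bSig^{-1}\EB[\phr(z_i)\bphi_\pe(s_i')^\top]$, which is how \citet{lu2022} write these parameters.

\subsection{The Two-stage Estimator for Confounded MDPs}

With $\widehat\bSig$ and $\widehat\bw$ as in Section~\ref{sec:bandit}, the estimator of \citet{lu2022} is
\[
\widehat V_\pe(s)=\bphi_\pe(s)^\top\widehat\bth,\qquad
\widehat\bth=\big(\bI-\gamma\widehat\bSig^{-1}\widehat\bB\big)^{-1}\widehat\bw,\qquad
\widehat\bB=\frac1n\sum_{i=1}^n\phh(z_i)\bphi_\pe(s_i')^\top .
\]
We call it \emph{well defined} when both inverses exist. Otherwise it may be given any value.

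\begin{prop}[Exact Error Formula]\label{prop:error}
If $\bT[\bv]$ is invertible, then the estimator is well defined, and for all $s\in\SM$,
\[
\widehat V_\pe(s)-V_\pe(s)=\bpsi_\pe(s)^\top\,\bT[\bv]^{-1}\bT[u].
\]
\end{prop}

The proof is in Appendix~\ref{app:error}.

\subsection{Non-asymptotic Analysis}

\begin{thm}[Non-asymptotic Analysis]\label{thm:nonasymptotic}
Let $\delta\in(0,1)$, let $\lambda,\eta$ be as in \eqref{eq:eta}, and let $n$ be large enough that $\eta\le\us(1-\gamma)/4$. With probability at least $1-\delta$, the estimator is well defined and, simultaneously for all $s_0\in\SM$,
\begin{equation}\label{eq:bound}
\big|\widehat V_\pe(s_0)-V_\pe(s_0)\big|\le
\frac{4\,\big\|\EB_{(s,a)\sim d_{\pe,s_0}}[\bphi(s,a)]\big\|_{\bSig^{-1}}}{\sqrt{\us}\,(1-\gamma)^2}
\left(\frac{3\lambda}{\sqrt n}+\frac{Z\lambda^2}{n}\right).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:nonasymptotic}. By Jensen's inequality, the right side of \eqref{eq:bound} is
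\[
\widetilde{\mathcal O}\left(\sqrt{\frac{\EB_{(s,a)\sim d_{\pe,s_0}}\big[\|\bphi(s,a)\|^2_{\bSig^{-1}}\big]}{\us\,(1-\gamma)^4\,n}}\right),
\]
where, as in \citet{lu2022}, $\widetilde{\mathcal O}$ suppresses absolute constants, logarithms and terms of higher order in $1/n$. This is their Theorem~4.1 with the explicit factor $\sqrt d$ removed. The dimension still enters through $\us\le1/d$. Taking $\gamma=0$ and a single state in \eqref{eq:bound} gives their Corollary~3.1.

Some lower bound on $n$ is unavoidable, because $\widehat\bSig$ is singular when $n<d$. The original statement leaves it implicit. Its proof takes $n$ large enough to control $\widehat\bw$ and the two inverses, which up to constants requires at least $\sqrt d\,\eta\lesssim\us(1-\gamma)$. Our condition is therefore no stronger.

\begin{rem}[The dependence on $Z$]\label{rem:gap}
The original proof passes through $D_n=\frac1n\sum_i\|\phh(z_i)-\phr(z_i)\|$. Lemma~C.2 of \citet{lu2022} asserts that $\sqrt nD_n\le\sqrt{3d\log(d|\SM||\AM|Z/\delta)}+O(n^{-1/2})$ with probability $1-\delta$. Its last step bounds $\sum_z\sqrt{N_z}$ by $\sqrt n$, whereas Cauchy--Schwarz gives $\sqrt{Zn}$.

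The missing factor is real. Take one action and two absorbing states, with $\bphi(s)=\bs\nu(s)$ the standard basis vectors of $\RB^2$. Let $Z$ be even, let $p$ be uniform, and let $\rho(1|z)$ equal $1/3$ on half of $\ZM$ and $2/3$ on the other half. By the central limit theorem in each cell,
\[
\sqrt nD_n=\sum_z\sqrt{N_z/n}\,\sqrt{2N_z}\,\big|\widehat\rho(1|z)-\rho(1|z)\big|\ \overset{d}{\to}\ \frac{2}{3\sqrt Z}\sum_z|G_z|,
\]
with independent standard normal $G_z$. The limit has mean of order $\sqrt Z$ and variance below $1$, which contradicts the asserted bound for large $Z$. A proof through $D_n$ thus puts $\sqrt Z$ in the leading term. Theorem~\ref{thm:nonasymptotic} shows that the stated rate is nevertheless correct.
\end{rem}

\subsection{Asymptotic Analysis}

Let $\bs V_\pe,\widehat{\bs V}_\pe\in\RB^{\SM}$ collect the true and estimated values, and let $\bs\Phi_\pe$ have columns $\bphi_\pe(s)$. The influence function of \citet{lu2022} is
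\begin{equation}\label{eq:h}
\bs h(X_i;\rho)=\bs f(X_i;\rho)+\nabla_q\EB[\bs f(X_1;q)]\big|_{q=\rho}\;\nabla\bs d\big(\EB[\bs g(X_1)]\big)\;\bs g(X_i),
\end{equation}
where
\begin{gather*}
\bs f(X_i;q)=\bK\bSig^{-1}\bphi_q(z_i)\big(r_i+\gamma\bphi_\pe(s_i')^\top\bth-\bphi_q(z_i)^\top\bth\big),\\
\bs g^{(s,a,z)}(X_i)=\mathbf 1\{(s_i,a_i,z_i)=(s,a,z)\},\qquad
\bs d^{(s,a,z)}(\bs x)=\frac{\bs x^{(s,a,z)}}{\sum_{s',a'}\bs x^{(s',a',z)}} .
\end{gather*}
As in their paper, $\bK$, $\bSig$, $\bth$ and the law of $X_1$ are held fixed in the derivative.

\begin{thm}[Asymptotic Analysis]\label{thm:asymptotic}
We have $\bs h(X_i;\rho)=\bK\bSig^{-1}\phr(z_i)u_i$, which has mean zero, and as $n\to\infty$,
\[
\sqrt n\,\big(\widehat{\bs V}_\pe-\bs V_\pe\big)=\frac1{\sqrt n}\sum_{i=1}^n\bs\Phi_\pe^\top\bs h(X_i;\rho)+O_P(n^{-1/2}).
\]
\end{thm}

The proof is in Appendix~\ref{app:asymptotic}. This contains Theorem~4.2 of \citet{lu2022}. The summands are bounded, centered and i.i.d., so the central limit theorem gives their Corollary~4.1, with the covariance in closed form.

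\begin{cor}
Let $\bs\Omega=\EB[u_1^2\,\phr(z_1)\phr(z_1)^\top]$. Then
\[
\sqrt n\,\big(\widehat{\bs V}_\pe-\bs V_\pe\big)\overset{d}{\to}
\mathcal N\big(\bs0,\ \bs\Phi_\pe^\top\bK\bSig^{-1}\bs\Omega\,\bSig^{-1}\bK^\top\bs\Phi_\pe\big).
\]
\end{cor}

For bandits, $\bK=\bI$ and $u_i=\epsilon_i$, and this becomes their Corollary~3.2.

\section{Conclusions}

Both main theorems of \citet{lu2022} follow from writing the error as $\bpsi_\pe(s)^\top\bT[\bv]^{-1}\bT[u]$ and applying one concentration lemma twice. The fitted reward, transition matrix and covariance never have to be analyzed separately. The argument does use the fact that stage one averages over cells, and it would be interesting to find an equally short treatment of continuous instruments.

\newpage
\appendix

\section{Proof in Section~\ref{sec:bandit}: Two-stage Averages}\label{app:bandit}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
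Let $\overline\bxi(z)=\EB[\bxi_1|z_1=z]$, and for a nonempty cell let $\widehat\bxi(z)$ be the cell average of the $\bxi_i$. At each such $z$,
\[
\phh\widehat\bxi^\top=\phr\widehat\bxi^\top+(\phh-\phr)\overline\bxi^\top+(\phh-\phr)(\widehat\bxi-\overline\bxi)^\top .
\]
Multiplying by $N_z/n$ and summing over the nonempty cells gives $\bT[\bxi]=\bs L+\bs Q$, where
\begin{align*}
\bs L&=\frac1n\sum_{i=1}^n\Big[\phr(z_i)\bxi_i^\top+\big(\bphi_i-\phr(z_i)\big)\overline\bxi(z_i)^\top\Big],\\
\bs Q&=\frac1n\sum_{z:N_z>0}N_z\big(\phh(z)-\phr(z)\big)\big(\widehat\bxi(z)-\overline\bxi(z)\big)^\top .
\end{align*}
The summands of $\bs L$ are i.i.d., have mean $\EB[\phr(z_1)\bxi_1^\top]$, and have norm at most $3b$. Given $z_1,\dots,z_n$, the samples in the cell of $z$ are i.i.d.\ from the law of $X_1$ given $z_1=z$. Apply Lemma~\ref{lem:mean} with $t=\log(6Z/\delta)$, once to $\bs L$, and conditionally on $z_1,\dots,z_n$ twice in each nonempty cell. With probability at least $1-(2Z+1)\delta/(6Z)\ge1-\delta/2$, we get for all nonempty cells
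\[
\big\|\bs L-\EB[\phr(z_1)\bxi_1^\top]\big\|\le\frac{3b\lambda}{\sqrt n},\qquad
\|\phh(z)-\phr(z)\|\le\frac{\lambda}{\sqrt{N_z}},\qquad
\|\widehat\bxi(z)-\overline\bxi(z)\|\le\frac{b\lambda}{\sqrt{N_z}} .
\]
The last two bounds give $\|\bs Q\|\le bZ\lambda^2/n$, and \eqref{eq:first} follows. If $\overline\bxi\equiv\bs0$, the left side of \eqref{eq:second} equals $\|\bs Q\|$.
\end{proof}

\section{Proofs in Section~\ref{sec:mdp}: Confounded Markov Decision Processes}

\subsection{Proof of Proposition~\ref{prop:identification}}\label{app:identification}

\begin{proof}
Splitting off the first term of the series for $\bpsi$ gives
\begin{equation}\label{eq:bellman}
\bpsi(s,a)=\bphi(s,a)+\gamma\sum_{s'}P(s'|s,a)\bpsi_\pe(s').
\end{equation}
(i) Define $\bK=\bI+\gamma\sum_{s'}\bs\nu(s')\bpsi_\pe(s')^\top$. By Assumption~\ref{asmp:linear}, \eqref{eq:bellman} says that $\bpsi(s,a)^\top=\bphi(s,a)^\top\bK$. Then $\bpsi_\pe(s')^\top=\bphi_\pe(s')^\top\bK$, and substituting this into the definition of $\bK$ gives $\bK=\bI+\gamma\bA\bK$. So $(\bI-\gamma\bA)\bK=\bI$. The formula for $V_\pe$ follows from \eqref{eq:psi}.

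(ii) By \eqref{eq:bellman}, we have $\bv_i=\bphi_i+\bs\zeta_i$ and $u_i=\epsilon_i-\bs\zeta_i^\top\bw$, where
\[
\bs\zeta_i=\gamma\Big(\sum_{s'}P(s'|s_i,a_i)\bpsi_\pe(s')-\bpsi_\pe(s_i')\Big).
\]
This vector has mean zero given $(z_i,s_i,a_i)$, and \eqref{eq:psi} gives $\|\bs\zeta_i\|\le2\gamma/(1-\gamma)\le H-1$. All four claims now follow from Assumptions~\ref{asmp:linear} and~\ref{asmp:iv} and $|\epsilon_i|\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:error}}\label{app:error}

\begin{proof}
Since $\bv_i^\top=(\bphi_i-\gamma\bphi_\pe(s_i'))^\top\bK$, identity \eqref{eq:projection} gives $\bT[\bv]=(\widehat\bSig-\gamma\widehat\bB)\bK$. Hence $\widehat\bSig-\gamma\widehat\bB$ is invertible. The columns of $\bT[\bv]$ are combinations of the vectors $\phh(z_i)$, so these vectors span $\RB^d$ and $\widehat\bSig$ is invertible too. The estimator is thus well defined. Because $\widehat{\bs\tau}=\bT[r]=\bT[\bv]\bw+\bT[u]$,
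\[
\widehat\bth=(\widehat\bSig-\gamma\widehat\bB)^{-1}\widehat{\bs\tau}=\bK\,\bT[\bv]^{-1}\widehat{\bs\tau}=\bth+\bK\,\bT[\bv]^{-1}\bT[u].
\]
Multiply on the left by $\bphi_\pe(s)^\top$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonasymptotic}}\label{app:nonasymptotic}

\begin{proof}
By Proposition~\ref{prop:identification}(ii), Lemma~\ref{lem:main} applies to $\bv$ and to $u$ with $b=H$, and the expectations in \eqref{eq:first} are $\bSig$ and $\bs0$. So with probability at least $1-\delta$,
\[
\|\bT[\bv]-\bSig\|\le H\eta\le\us/2,\qquad\|\bT[u]\|\le H\eta .
\]
On this event $\|\bT[\bv]\bs x\|\ge\us\|\bs x\|/2$ for every $\bs x$. Thus $\bDel=\bT[\bv]^{-1}\bT[u]$ exists, $\|\bDel\|\le2H\eta/\us$, and
\begin{equation}\label{eq:remainder}
\|\bSig\bDel-\bT[u]\|=\|(\bSig-\bT[\bv])\bDel\|\le2H^2\eta^2/\us\le H\eta .
\end{equation}
In particular $\|\bSig\bDel\|\le2H\eta$. By Proposition~\ref{prop:error},
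\[
\big|\widehat V_\pe(s_0)-V_\pe(s_0)\big|\le\|\bSig^{-1}\bpsi_\pe(s_0)\|\,\|\bSig\bDel\|\le\frac{2H\eta}{\sqrt{\us}}\,\|\bpsi_\pe(s_0)\|_{\bSig^{-1}},
\]
which is \eqref{eq:bound} by \eqref{eq:psi}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asymptotic}}\label{app:asymptotic}

\begin{proof}
\textbf{The expansion.}
Fix $\delta$. For all large $n$ the previous proof applies, and on its event \eqref{eq:remainder} and \eqref{eq:second} give
\[
\Big\|\bSig\bDel-\frac1n\sum_{i=1}^n\phr(z_i)u_i\Big\|\le\frac{2H^2\eta^2}{\us}+\frac{HZ\lambda^2}{n}=O(1/n).
\]
Since $\delta$ is arbitrary, Proposition~\ref{prop:error} and $\bpsi_\pe(s)^\top=\bphi_\pe(s)^\top\bK$ yield
\[
\widehat{\bs V}_\pe-\bs V_\pe=\frac1n\sum_{i=1}^n\bs\Phi_\pe^\top\bK\bSig^{-1}\phr(z_i)u_i+O_P(1/n).
\]

\noindent\textbf{The influence function.}
It remains to evaluate \eqref{eq:h}. We have $r_i+\gamma\bphi_\pe(s_i')^\top\bth=u_i+\bphi_i^\top\bth$, and this has conditional mean $\phr(z_i)^\top\bth$ given $z_i$. Since $\bphi_q$ is linear in $q$,
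\[
\EB[\bs f(X_1;\rho+q)]=-\bK\bSig^{-1}\sum_zp(z)\big(\phr(z)+\bphi_q(z)\big)\bphi_q(z)^\top\bth .
\]
The derivative at $\rho$ in direction $q$ is therefore $-\bK\bSig^{-1}\sum_zp(z)\phr(z)\bphi_q(z)^\top\bth$. By the quotient rule, the direction $q=\nabla\bs d(\EB[\bs g(X_1)])\,\bs g(X_i)$ in \eqref{eq:h} has entries
\[
q(s,a|z)=\frac{\mathbf 1\{z=z_i\}}{p(z)}\Big(\mathbf 1\{(s,a)=(s_i,a_i)\}-\rho(s,a|z)\Big),
\]
so $p(z)\bphi_q(z)=\mathbf 1\{z=z_i\}(\bphi_i-\phr(z_i))$. The two terms of \eqref{eq:h} are thus
\[
\bK\bSig^{-1}\phr(z_i)\Big(u_i+\big(\bphi_i-\phr(z_i)\big)^\top\bth\Big)
\quad\text{and}\quad
-\bK\bSig^{-1}\phr(z_i)\big(\bphi_i-\phr(z_i)\big)^\top\bth .
\]
Their sum is $\bK\bSig^{-1}\phr(z_i)u_i$, which is centered because $\EB[u_i|z_i]=0$.
\end{proof}

\section{Auxiliary Lemma}

The following bound and its proof are standard; see, for example, \citet[Chapter~4]{shawe2004}.

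\begin{lem}[Mean of Bounded Vectors]\label{lem:mean}
Let $Y_1,\dots,Y_N$ be i.i.d.\ in a Euclidean space, with $\|Y_j\|\le c$. For $t>0$, with probability at least $1-e^{-t}$,
\[
F:=\Big\|\frac1N\sum_{j=1}^NY_j-\EB[Y_1]\Big\|\le\frac{c\,(1+\sqrt{2t})}{\sqrt N}.
\]
\end{lem}

\begin{proof}
McDiarmid's inequality \citep{mcdiarmid1989} states the following. If a function $F$ of $N$ independent variables changes by at most $\kappa$ when any one variable is changed, then $\PB(F>\EB[F]+x)\le\exp(-2x^2/(N\kappa^2))$ for $x>0$. Here $\kappa=2c/N$, and $(\EB[F])^2\le\EB[F^2]=\EB\|Y_1-\EB[Y_1]\|^2/N\le c^2/N$. Take $x=c\sqrt{2t/N}$.
\end{proof}

\end{document}
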